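# On Lifted Cover Inequalities: A Counting Proof of the Letchford–Souli Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli strengthened Balas' lifting procedure so that it turns any cover of a 0-1 knapsack constraint, minimal or not, into a valid inequality at least as strong as that of Balas. We give a short, self-contained proof of this theorem. The right-hand side of the inequality is the number of marks on a line segment, and each packed item uses up at least as many marks as its coefficient. Balas' theorem, on which the original proof rests, becomes a corollary. By letting adjacent items share a mark, we also reprove that the half-integral lifting function of Letchford and Souli is valid and superadditive.

**Keywords:** knapsack polytope; lifted cover inequalities; superadditive functions

## 1 Introduction

*Lifted cover inequalities* (LCIs), which go back to Balas [1] and Wolsey [11], are among the standard cutting planes for 0-1 linear programs (see the survey [7]). Balas gave a closed formula for a valid set of lifting coefficients. Letchford and Souli [8] improved the formula by truncating the weights in the cover before using them. Their inequality can define a facet even when the cover is not minimal, and it can have coefficients greater than one inside the cover.

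The main theorem of [8] states that the new inequality is valid and at least as strong as that of Balas. It is proved there by applying Balas' theorem to a perturbed knapsack polytope of higher dimension. In this note we prove it directly, by counting points on a line. The results are those of Letchford and Souli, and our contribution is the argument, which has the following features:

- It uses no earlier result on lifting. In particular, it proves Balas' theorem along the way.
- It needs no dummy variables, perturbation, superadditivity, induction or case analysis.
- It explains the half-integral coefficients in the second theorem of [8]: they arise when two items share a point.

Section 2 recalls the inequalities and the existing proofs. Section 3 contains the new proof, and Section 4 treats the half-integral lifting function.

We write $N=\{1,\dots,n\}$ for the set of items, and $v(T)$ for $\sum_{j\in T}v_j$.

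## 2 Literature Review

Only the definitions in this section are needed later.

### 2.1 Covers and Balas' inequality

Fix weights $a\in\mathbb{Z}_+^n$ and a positive integer capacity $b$. The *knapsack polytope* is the convex hull of the vectors $x\in\{0,1\}^n$ with $a^Tx\le b$. Fix also a *cover*, that is, a set $C\subseteq N$ with $a(C)>b$, and put $c=|C|$. A cover is *minimal* if none of its proper subsets is a cover. We do not assume this of $C$.

For $r=0,\dots,c$, write $S(r)$ for the total weight of the $r$ heaviest items of $C$. For $j\in N\setminus C$, let $\lambda_j$ be the number of $r\in\{1,\dots,c\}$ with $S(r)\le a_j$. Balas [1], working with minimal covers, proved the validity of

$$x(C)+\sum_{j\in N\setminus C}\lambda_jx_j\le c-1. \tag{1}$$

### 2.2 The Letchford–Souli inequality

As $t$ grows from $0$ to $\max_{j\in C}a_j$, the sum $\sum_{j\in C}\min\{a_j,t\}$ increases continuously and strictly from $0$ to $a(C)$. It therefore equals $b$ at a unique value $t=\bar a$, and $0<\bar a<\max_{j\in C}a_j$. As in [8], put

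$$a_j^-=\min\{a_j,\bar a\}\quad(j\in C),\qquad C^-=\{j\in C: a_j\le\bar a\},\qquad C^+=C\setminus C^-.$$

Thus $a^-(C)=b$ and $C^+\neq\emptyset$. Write $S^-(r)$ for the sum of the $r$ largest truncated weights $a_j^-$, and define

$$f(z)=\big|\{r\in\{1,\dots,c\}: S^-(r)<z\}\big|\qquad(z\ge0).$$

The inequality of Letchford and Souli is

$$x(C^-)+\sum_{j\in N\setminus C^-}f(a_j)\,x_j\le c-1. \tag{2}$$

For $0<a_j\le b$, the coefficient $f(a_j)$ is the integer $\gamma_j$ defined in [8] by $S^-(\gamma_j)<a_j\le S^-(\gamma_j+1)$. Writing it as a count also accommodates items with $a_j=0$ or $a_j>b$.

### 2.3 Existing proofs and related ideas

The proof of (2) in [8] first notes that Balas' theorem extends to fractional weights. It then adds $|C^+|$ dummy items of weight $\bar a+\epsilon$, which form a cover together with $C^-$, and applies the extended theorem to that cover. For small $\epsilon$, this gives an inequality that reduces to (2) when the dummy variables are set to zero. The combinatorial work is thus done inside Balas' theorem.

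A second approach, taken in Section 4 of [8], is to show that a function is superadditive and that it respects the upper bound of Balas and Zemel [2] on lifting coefficients. A theorem of Wolsey [12] then yields valid coefficients for the variables outside the cover. Gu *et al.* [6] and Prasad *et al.* [9] use this approach for other lifting functions. Del Pia *et al.* [4] recover one of the facets found in [8] as a multi-cover inequality. We know of no earlier direct proof of (2) in general.

Two ideas from the packing literature are close to our argument. One is to bound a packing by exhibiting *unavoidable points*, which an object must contain wherever it is placed. This is a classical device in square packing (see Friedman [5]). The other concerns the case in which all truncated weights are equal. Then $f(z)=\lceil cz/b\rceil-1$ on $(0,b]$, which is, up to scaling, a known dual-feasible function due to Vanderbeck [10] (see also the survey [3]). We use unequally spaced points, and we let their positions depend on the packing under consideration.

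## 3 The New Proof

### 3.1 Marking the knapsack

We picture the knapsack as the interval $[0,b]$, which the truncated weights fill exactly.

**Definition 1** *Given an ordering of $C$, divide $[0,b]$ into $c$ consecutive closed segments whose lengths are the $a_j^-$, in that order. Put a* mark *at the right end of every segment except the last.*

There are $c-1$ marks. (If some weights are zero, marks may coincide. They are still counted separately.)

**Lemma 1** *Whatever the ordering, an open subinterval of $[0,b]$ of length $z$ contains at least $f(z)$ marks.*

**Proof.** If the interval contains $m$ marks, then it is covered by at most $m+1$ segments. Hence $z\le S^-(m+1)$, which gives $f(z)\le m$. $\square$

### 3.2 The main theorem

**Theorem 1 (Letchford and Souli [8, Theorem 1])** *For every cover $C$, minimal or not, the inequality (2) is valid for the knapsack polytope. Moreover, each of its coefficients is at least the corresponding coefficient of (1).*

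**Proof.** Take any $T\subseteq N$ with $a(T)\le b$. Put $A=T\cap C^-$, and order $C$ so that $A$ comes first. Since $a^-(A)=a(A)$ and $A\ne C$, there are at least $|A|$ marks in $[0,a(A)]$. The items $j\in T\setminus A$ fit into $[a(A),b]$ as disjoint open intervals of lengths $a_j$. By Lemma 1, the interval of item $j$ contains at least $f(a_j)$ further marks. There are only $c-1$ marks in all, so

$$|A|+\sum_{j\in T\setminus A}f(a_j)\le c-1.$$

This is (2) at the incidence vector of $T$.

For the comparison with (1), note that truncation preserves the order of the weights, raises none of them and lowers the largest. Hence $S^-(r)<S(r)$ for $r\ge1$, and so $f(a_j)\ge\lambda_j$ for $j\in N\setminus C$. For $j\in C^+$, we have $a_j>\bar a=S^-(1)$, and so $f(a_j)\ge1$. $\square$

Since $x\ge0$, the validity of Balas' inequality (1) follows.

**Example 1.** Take $a=(9,7,5,3,2,8,4)$, $b=17$ and the non-minimal cover $C=\{1,\dots,5\}$. Then $\bar a=4$ and $C^-=\{4,5\}$, and $S^-(1),\dots,S^-(5)$ are $4,8,12,15,17$. The inequality (2) reads

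$$2x_1+x_2+x_3+x_4+x_5+x_6\le4.$$

For $T=\{1,3,4\}$ we have $A=\{4\}$, and the ordering $4,1,2,3,5$ puts the marks at $3$, $7$, $11$ and $15$. Items 4, 1 and 3 account for one, two and one of them, respectively (see Figure 1). $\square$

```
0        3           7           11          15    17
|--------*-----------*-----------*-----------*-----|
| item 4 |          item 1          |    item 3    |
```

Figure 1: The marks and the packed items in Example 1.

## 4 Half-Integral Coefficients Via Shared Marks

Call $z$ *special* if $z=h\bar a$ for an integer $h$ with $1\le h<|C^+|$. In that case $f(z)=h-1$, because $S^-(r)=r\bar a$ for $r\le|C^+|$. Letchford and Souli improve $f$ to

$$g(z)=\begin{cases}f(z)+\tfrac12&\text{if $z$ is special,}\\ f(z)&\text{otherwise.}\end{cases}$$

The count in Section 3 wastes any mark that falls exactly between two open intervals. To obtain $g$, we give half of such a mark to each of them.

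**Lemma 2** *Let $D$ be a non-empty subset of $C$, and put $L=a^-(D)$. Let $z_1,\dots,z_k$ be positive numbers with sum at most $L$, and suppose that every special $z_i$ is less than $L$. Then $\sum_{i=1}^k g(z_i)\le|D|-1$.*

**Proof.** Order $C$ so that $D$ comes first, and keep only the marks in $(0,L)$. There are at most $|D|-1$ of them. Place disjoint open intervals of lengths $z_1,\dots,z_k$ in $[0,L]$. Credit each interval with $1$ for every mark inside it, and with $\frac12$ for every mark at one of its ends. No mark contributes more than $1$ in total, so it suffices to show that an interval of length $z$ receives at least $g(z)$.

Lemma 1 gives this, unless $z=h\bar a$ is special and the interval contains exactly $h-1$ marks. Such an interval is covered by at most $h$ segments, each of length at most $\bar a$. It must therefore fill them exactly, so both of its ends are ends of segments. Since $z<L$, one of these ends lies in $(0,L)$. That end carries a mark, which supplies the missing $\frac12$. $\square$

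Validity and superadditivity now come from two choices of $D$.

**Theorem 2 (Letchford and Souli [8, Theorem 2])** *For every cover $C$, the inequality*

$$x(C^-)+\sum_{j\in N\setminus C^-}g(a_j)\,x_j\le c-1 \tag{3}$$

*is valid for the knapsack polytope. Moreover, $g$ is superadditive on $[0,b]$: if $z,z'\ge0$ and $z+z'\le b$, then $g(z)+g(z')\le g(z+z')$.*

**Proof.** Take $T\subseteq N$ with $a(T)\le b$, and put $A=T\cap C^-$ and $D=C\setminus A$. Then $a(T\setminus A)\le b-a(A)=a^-(D)$. As $D$ contains $C^+$, it is non-empty and $a^-(D)$ exceeds every special number. Apply Lemma 2 to the positive weights in $T\setminus A$. Since $g(0)=0$, we get $\sum_{j\in T\setminus A}g(a_j)\le c-|A|-1$, which is (3) at the incidence vector of $T$.

For superadditivity, we may assume $z,z'>0$. Put $m=f(z+z')$, so that $m\le c-1$ and $z+z'\le S^-(m+1)$. Let $D$ consist of $m+1$ items of $C$ with the largest truncated weights. Then $a^-(D)=S^-(m+1)$, and both $z$ and $z'$ are less than this. Lemma 2 gives

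$$g(z)+g(z')\le m=f(z+z')\le g(z+z').\qquad\square$$

**Remark 1** *The proofs never use the integrality of the weights. We may therefore apply (3) with an item of any real weight $z\in[0,b]$ outside the cover. As every item of $C$ has coefficient at least one, this gives*

$$g(z)\le c-1-\max\{|T| : T\subseteq C,\ a(T)\le b-z\}.$$

*Thus $g$ respects the Balas–Zemel bound on the whole of $[0,b]$, which is the condition checked in [8] alongside superadditivity.*

**Example 1 (cont.)** The special numbers are $4$ and $8$, so (3) reads

$$2x_1+x_2+x_3+x_4+x_5+\tfrac32x_6+\tfrac12x_7\le4.$$

For $T=\{4,5,6,7\}$ we have $D=\{1,2,3\}$ and $L=12$, with marks at $4$ and $8$. Place item 6 on $(0,8)$ and item 7 on $(8,12)$. Item 6 contains the first mark, and the two items share the second. $\square$
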